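# THE ROUND COMPLEXITY OF LEARNING POSITIVE RELU SUMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much adaptivity is needed to learn a positive sum of $k$ bias-free ReLUs in $\mathbb{R}^d$ to Gaussian $L_2$ error $\epsilon$. With polynomially many correlational queries of inverse-polynomial tolerance, and for $d,k\le1/\epsilon$, the necessary and sufficient number of rounds is $\Theta(\min\{d,\log k,\log(1/\epsilon)/\log\log(1/\epsilon)\})$. The upper bound is attained in time $\mathrm{poly}(d,k,1/\epsilon)$. In particular, $O(\log k)$ rounds suffice at every accuracy, whereas earlier fully polynomial learners use at least order $\log(1/\epsilon)$. For $d\ge\log k$ and $\log\log k\lesssim R\le\log k$, the optimal cost of $R$ rounds grows as $(1/\epsilon)^{\Theta((\log k)/R)}$. The round bound also holds for distributed regression with one bit per example. The learner runs all levels of a balanced merge tree at once, each on a space inherited from a coarser scale. The lower bound hides one unit behind nested positive masks, so that each round reveals only one scale.

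## 1 INTRODUCTION

Let $F(x)=\sum_{i=1}^k w_i\,\mathrm{ReLU}(v_i^\top x)$, with unit vectors $v_i\in\mathbb{R}^d$ and nonnegative weights of total at most one, and let $X\sim\mathcal N(0,I_d)$. The fully polynomial learners for this class estimate correlations $\mathbb E[F(X)\phi(X)]$, choosing each batch of tests $\phi$ from earlier estimates. The learner of Anonymous (2026) builds each degree from its two halves, so its batches fit into $O(\log(1/\epsilon))$ rounds. There the shallow recursion serves to control rounding error. We ask how much of its depth is forced by the problem.

A *correlational query* is a function $\phi\in L_2$. It is answered by any number within $\tau\|\phi\|_{L_2}$ of $\mathbb E[F(X)\phi(X)]$. An *$R$-round learner* asks at most $Q$ queries in $R$ batches, each batch depending only on its coins and on earlier answers. With probability at least $2/3$, it must return some $H$ with $\|H-F\|_{L_2}\le\epsilon$. Its *cost* is $Q/\tau$.

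**Theorem 1.1** (Round complexity, informal version of Theorem 6.1)**.** *For $2\le d,k\le1/\epsilon$, the number of rounds needed to learn positive ReLU sums at polynomial cost is*

$$\Theta\left(\min\left\{d,\ \log k,\ \frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right\}\right).$$

*The learner runs in polynomial time and returns a positive sum of at most $2k$ ReLUs. The lower bound allows any hypothesis and unlimited computation. For $d\ge\log k$ and $\log\log k\lesssim R\le\log k$, the best exponent of $1/\epsilon$ achievable in $R$ rounds is $\Theta((\log k)/R)$.*

A gradient or Newton step on the population squared loss of any model is one round, because $F$ enters the derivatives only through correlations (cf. Goel et al., 2020). The lower bound therefore counts such steps when the correlations carry adversarial inverse-polynomial errors. Corollary 6.2 gives the same round complexity in a sampling model with no adversarial errors. We make no lower-bound claim for learners that see whole examples or apply nonlinear tests to noiseless labels.

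Diakonikolas et al. (2020) and Diakonikolas & Kane (2020) learn this class in a constant number of rounds at superpolynomial cost. Fully polynomial learners were given by Anonymous (2026), Diakonikolas et al. (2026), and Zheng (2026). The last two improve a list of directions by a constant factor per stage. Table 1 compares these algorithms. For other classes, Kasiviswanathan et al. (2011), Daniely & Feldman (2019), and Dagan & Feldman (2020) showed that one round of statistical queries can be insufficient. We know of no earlier superconstant lower bound on rounds for positive ReLU sums.

Table 1: Learners for positive ReLU sums under Gaussian inputs. Round counts for earlier work are our reading of those algorithms as correlational learners.

| Work | Runtime | Rounds |
|---|---|---|
| Diakonikolas et al. (2020) | $\mathrm{poly}(d/\epsilon)+(k/\epsilon)^{O(k^2)}$ | $O(1)$ |
| Diakonikolas & Kane (2020) | $\mathrm{poly}(dk/\epsilon)+(k/\epsilon)^{O(\log^2k)}$ | $O(1)$ |
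| Diakonikolas et al. (2026); Zheng (2026) | $\mathrm{poly}(d,k,1/\epsilon)$ | $\Omega(\log(1/\epsilon))$ |
| Anonymous (2026) | $\mathrm{poly}(d,k,1/\epsilon)$ | $\Theta(\log(1/\epsilon))$ |
| This work | $\mathrm{poly}(d,k,1/\epsilon)$ | $O\big(\min\{d,\log k,\frac{\log(k/\epsilon)}{\log\log(k/\epsilon)}\}\big)$ |

The difficulty for the learner is to gain a large factor $\lambda$ of accuracy per round. We magnify a neighborhood of the current estimate and keep a $k$-dimensional space that nearly contains the order-$t$ powers of the magnified directions, with $t=O(\log k)$. Further magnification is linear and preserves this dimension. The same space can therefore be decoded $\log_2\lambda$ times without new queries, at total cost $\lambda^{O(\log k)}$.

Rebuilding the space at each scale would take $\log t$ rounds of balanced merges. We refresh all levels in one round instead, using the spaces from the preceding scale. An order-$n$ space loses a factor $\lambda^{O(n)}$ of precision when it is reused, and the orders along a balanced tree sum to less than $t$. For very wide sums we use a second learner, which exploits the fact that the weight near a direction can fall sharply at only a few scales.

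For the lower bound, a heavy unit takes random steps of decreasing length in $m\approx\log k$ dimensions. Each step is accompanied by a reweighting of $2^{O(m)}$ light units that cancels its first $m$ moments. A query can detect the step only if it is concentrated near the starting point, which the previous step has hidden. Revealing one layer per round is the pattern of Nemirovski (1994) and Balkanski & Singer (2018), and moment matching is standard in query lower bounds (Diakonikolas et al., 2017). The point here is to keep all weights positive while consecutive scales differ by only a polynomial in $m$ and $R$.

## 2 OBSERVABLE MOMENTS IN A MAGNIFIED FRAME

Running times count real operations, including elementary functions, Gaussian draws, and eigendecompositions. They include the time needed to evaluate each query at a point. Assume $d,k\ge2$ and $\epsilon\le1/16$, and put

$$\mu\coloneqq\sum_iw_i\delta_{v_i},\qquad w_0\coloneqq\frac{\epsilon}{8k},\qquad L\coloneqq\ln(1/w_0).$$

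A direction $v_i$ is *heavy* if $w_i\ge w_0$. For nonzero vectors, $\operatorname{dist}(u,v)$ is the sine of their angle. For unit vectors it equals $\|uu^\top-vv^\top\|_F/\sqrt2$, so it is a metric on lines, and $\min_\pm\|u\pm v\|\le\sqrt2\operatorname{dist}(u,v)$.

Let $h_s\coloneqq\mathrm{He}_s/\sqrt{s!}$. The norm $\|q\|$ of a form $q$ of degree $s$ is the Frobenius norm of its symmetric coefficient tensor. Its Hermite test is $\phi_q(x)\coloneqq\mathbb E\,q(x+\mathrm iG)/\sqrt{s!}$, where $G$ is standard Gaussian. For even $s\ge2$ we use the standard identities (Anonymous, 2026, Section 2)

$$\|\phi_q\|_{L_2}=\|q\|,\qquad 2\,\mathbb E[F\phi_q]=\gamma_s\int q\,d\mu,\qquad |\gamma_s|=\Theta(s^{-5/4}),\tag{1}$$

where $\gamma_s$ is the $s$th Hermite coefficient of the absolute value. For $q(u)=(c^\top u)^s$ with $c$ a unit vector, $\phi_q(x)=h_s(c^\top x)$.

A *frame* $(c,r)$ consists of a unit center $c$ and a radius $r\in\{1,1/2,1/4,\dots\}$. It determines

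$$b\coloneqq r^{-2},\qquad B\coloneqq cc^\top+r^{-1}(I-cc^\top),\qquad z(u)\coloneqq(c^\top u)^{b-1}Bu.$$

This is a polynomial version of the localization used by Diakonikolas et al. (2026) and Zheng (2026).

**Lemma 2.1** (Frames)**.** *Let $u$ be a unit vector and $x\coloneqq\operatorname{dist}(u,c)$.*

*(a) The vector $z(u)$ is the image of $u^{\otimes b}$ under a fixed matrix with orthonormal rows, and*
$$1-\tfrac12(x/r)^4\le\|z(u)\|^2\le\min\{1,2e^{-(x/r)^2/2}\}.$$

*(b) If $x\le r$, then $1\le\|Bu\|\le\sqrt2$ and $z(u)=\alpha Bu$ with $e^{-1/2}\le|\alpha|\le1$. If also $\operatorname{dist}(y,Bu)\le\zeta\le1/4$, then $\operatorname{dist}(B^{-1}y,u)\le4r\zeta$.*

*(c) If $x\le r$ and a frame $(c',r/\lambda)$ with $\lambda\ge1$ has $\operatorname{dist}(u,c')\le r/\lambda$, then its matrix $B'$ satisfies $\|B'B^{-1}\|_{\rm op}\le4\lambda$.*

*Proof.* (a) Take the rows $c^{\otimes b}$ and $b^{-1/2}\sum_jc^{\otimes(j-1)}\otimes g\otimes c^{\otimes(b-j)}$, for $g$ in an orthonormal basis of $c^\perp$. We have $\|z(u)\|^2=\Pr[N\le1]$ for $N\sim\mathrm{Bin}(b,x^2)$. The bounds follow from $\Pr[N\ge2]\le b^2x^4/2$ and $\Pr[N\le1]\le2\,\mathbb E\,2^{-N}$.

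(b) We have $\|Bu\|^2=1-x^2+x^2/r^2$ and $|\alpha|=(1-x^2)^{(b-1)/2}$ with $x^2\le1/b$. Put $y_0\coloneqq Bu/\|Bu\|$, and scale $y$ to a unit vector with $\|y-y_0\|\le\sqrt2\zeta$. Then $\|B^{-1}y_0\|\ge1/\sqrt2$ and $\|B^{-1}y\|\ge1/(2\sqrt2)$. The parallelogram on $y,y_0$ has area at most $\zeta$, and $B^{-1}$ multiplies areas by at most $r$.

(c) Write $B'B^{-1}=(B'c)c^\top+rB'(I-cc^\top)$. The first term has norm at most $1+(\lambda/r)\operatorname{dist}(c,c')\le2+\lambda$, and the second has norm at most $\lambda$. □

The next lemma adapts the randomized evaluation of Hermite tests in Diakonikolas & Kane (2025) and Zheng (2026). Its overhead is exponential only in the degree measured inside the frame.

**Lemma 2.2** (Moment queries)**.** *Let $p$ be a form of even degree $n\ge2$ with $\|p\|\le1$, given by an arithmetic circuit, and let $0<\xi,\delta<1$. One query of tolerance $\xi/\mathrm{poly}(n/r)$ estimates $\int p(z(u))\,d\mu(u)$ within $\xi$, with probability at least $1-\delta$. The time is polynomial in the circuit size and in $d,2^n,1/r,1/\xi,1/\delta$.*

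*Proof.* By Lemma 2.1(a), $q\coloneqq p\circ z$ has degree $s\coloneqq bn$ and norm at most one. Write $q(u)=\sum_{j\le n}(c^\top u)^{s-j}q_j(u_\perp)$, where $q_j$ is a form of degree $j$ on $c^\perp$. The $q_j$ are computed by interpolating $p(\theta c+u_\perp/r)$ in $\theta$. For $G$ standard Gaussian on $c^\perp$, set

$$\psi_G(x)\coloneqq\frac1{\sqrt{s!}}\sum_{j\le n}\mathrm{He}_{s-j}(c^\top x)\operatorname{Re}q_j(x_\perp+\mathrm iG).$$

Then $\mathbb E_G\psi_G=\phi_q$. Monomials $(X_\perp+\mathrm iG)^\beta$ are orthogonal with second moments $2^{|\beta|}\beta!$, so

$$\mathbb E_G\|\psi_G\|_{L_2}^2\le\sum_j2^j\frac{(s-j)!\,j!}{s!}\|q_j\|^2\le2^n\|q\|^2.$$

By Markov's inequality, an average of $\lceil2^{n+4}/(\delta\xi^2\gamma_s^2)\rceil$ independent copies is within $\xi|\gamma_s|/4$ of $\phi_q$ in $L_2$, with probability at least $1-\delta$. Its norm is then at most two. Query it with tolerance $\xi|\gamma_s|/8$, and use (1) and $\|F\|_{L_2}\le1$. □

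The pruning test below is that of Diakonikolas et al. (2026).

**Lemma 2.3** (Pruning and fitting)**.** *Given a list of unit vectors, each of the following takes one round, with time and cost polynomial in the list size and in $d,k,1/\epsilon$, and for (a) also in $1/r$.*

*(a) For $0<r\le1/2$, find a sublist of size at most $k$ such that every heavy direction within $r$ of the list is within $5r$ of the sublist.*

*(b) If the list has size at most $k$ and every heavy direction is within $\epsilon/4$ of it, find a positive sum $H$ of at most $2k$ ReLUs with $\|H-F\|_{L_2}\le\epsilon$.*

*Proof.* (a) Put $n\coloneqq\lceil L/r^2\rceil$. For each listed $c$, use (1) to estimate $\int(c^\top u)^{2n}d\mu$ within $w_0^3/4$. The integral is at least $w_0(1-r^2)^n\ge w_0^3$ if a heavy direction is within $r$ of $c$. It is at most $e^{-4r^2n}\le w_0^4$ if no $v_i$ is within $2r$. Keep the vectors whose estimate is at least $w_0^3/2$, and take a maximal subset with pairwise distances above $4r$. Its members lie within $2r$ of distinct $v_i$, so there are at most $k$. Maximality gives the radius $5r$.

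(b) Consider nonnegative combinations, of total weight at most one, of the functions $\mathrm{ReLU}(\pm c^\top x)$. Moving heavy directions to the list and deleting the others gives one with error at most $\sqrt2\epsilon/4+\epsilon/8\le\epsilon/2$. Query these functions with tolerance $\epsilon^2/8$. Their Gram matrix is explicit (see (3) below), so $\|H\|_{L_2}^2-2\mathbb E[FH]$ is now known uniformly within $\epsilon^2/4$. Minimizing this convex quadratic within $\epsilon^2/4$ gives squared error at most $\epsilon^2$. □

A *state* is a positive semidefinite matrix of trace one. A state $\rho$ on $(\mathbb R^d)^{\otimes t}$ defines random vectors $g_1,\dots,g_t$, of which the first $j$ have density

$$\operatorname{tr}\big[\rho\,(g_1g_1^\top\otimes\cdots\otimes g_jg_j^\top\otimes I)\big]$$

relative to the standard Gaussian. Given these, $g_{j+1}$ has relative density $g^\top\sigma g$ for a $d\times d$ state $\sigma=\sigma(g_1,\dots,g_j)$. To sample it, choose an eigenvector of $\sigma$ with probability equal to its eigenvalue, and replace that coordinate of a Gaussian vector by a randomly signed $\chi_3$ variable.

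The *decoder* picks $j$ uniformly from $\{0,\dots,t-1\}$, samples $g_1,\dots,g_j$, and returns a top unit eigenvector of $\sigma$. This is the sequential decoder of Zheng (2026), stopped at a random time. We need it for states that are not mixtures of tensor powers, so we use an entropy argument in the style of Barak et al. (2011).

**Lemma 2.4** (Decoding)**.** *Let $\rho\succeq w\rho'$ be states with $w>0$, and let $v$ be a unit vector. Suppose $\operatorname{tr}[\rho'(I\otimes vv^\top\otimes I)]\ge1-\zeta^2$ for each of the $t$ positions of $vv^\top$. With probability at least $w/2$, the decoder applied to $\rho$ returns $y$ with*

$$\operatorname{dist}(y,v)\le4\zeta+12\sqrt{\ln(1/w)/t}.$$

*Proof.* Draw the $g_i$ from the law of $\rho'$, and let $\sigma,\sigma'$ be the conditional states of $\rho,\rho'$ at the random time $j$. The law of $\rho$ dominates $w$ times that of $\rho'$, so the relative entropy of the latter with respect to the former is at most $\ln(1/w)$. The chain rule and Pinsker's inequality give

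$$\mathbb E\Big[\big(\mathbb E_G|G^\top(\sigma-\sigma')G|\big)^2\Big]\le2\ln(1/w)/t.$$

For traceless symmetric $A$, the variable $G^\top AG$ has second moment $2\|A\|_F^2$ and fourth moment at most $60\|A\|_F^4$. Hölder's inequality gives $\mathbb E|G^\top AG|\ge\|A\|_F/3$. Hence $\mathbb E\|\sigma-\sigma'\|_F\le3\sqrt{2\ln(1/w)/t}$.

Next, $\mathbb E[v^\top\sigma'v]\ge1-\zeta^2$ and $\|\sigma'-vv^\top\|_F^2\le2(1-v^\top\sigma'v)$, so $\mathbb E\|\sigma'-vv^\top\|_F\le\sqrt2\zeta$. Since $yy^\top$ is a nearest rank-one projector to $\sigma$, we have $\operatorname{dist}(y,v)\le\sqrt2\|\sigma-vv^\top\|_F$. By Markov's inequality the stated bound holds with probability at least $1/2$ under $\rho'$, and hence at least $w/2$ under $\rho$. □

## 3 THE LEARNERS

Let $t=2^J$ be the least power of two with $t\ge192^2\ln k$, so $J=\log_2\ln k+O(1)$.

We store subspaces as ranges of *trees*. A tree of order one is an invertible $d\times d$ matrix. A tree of order $2n$ is $(U\otimes U)V$, where $U$ is a tree of order $n$ and $V$ has at most $k$ columns. For a tree $U$ of order $n$, recursion on the two halves computes $U^\top(A_1\otimes\cdots\otimes A_n)U$ in time $\mathrm{poly}(d,k,n)$. We can thus orthonormalize its columns and run the decoder on the normalized projector onto its range. The map $z\mapsto U^\top z^{\otimes n}$ has a polynomial-size circuit. Multiplying $U$ by $A^{\otimes n}$, for invertible $A$, changes only its bottom matrix.

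Three operations act on an order-$n$ space $E$ attached to a frame $(c,r)$.

- **Transport** to a frame with matrix $B'$ returns $(B'B^{-1})^{\otimes n}E$. It makes no queries.
- **Merge** takes an orthonormal tree $U$ for $E$ and sets $y(u)\coloneqq(U\otimes U)^\top z(u)^{\otimes2n}$. In one round it uses Lemma 2.2 to obtain a symmetric estimate of $\int yy^\top d\mu$ with operator error at most $\xi$. It returns the range of $(U\otimes U)V$, where $V$ holds the top $k$ eigenvectors, or all of them if there are fewer.
- **Halve**, for $n=t$, decodes the normalized projector onto $E$ to obtain $y$. It then transports $E$ to the frame $(B^{-1}y/\|B^{-1}y\|,\,r/2)$. It makes no queries.

Below, $\delta$ is the failure probability of one randomized step. It is an inverse polynomial in the stated resource bounds, small enough that all steps succeed together with probability at least $9/10$. Repetition counts are rounded up, and candidate centers are normalized.

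Algorithm 1 has a parameter $\lambda=2^\ell\ge4$. Set $r_p\coloneqq\lambda^{-p}$ and

$$\Delta_j\coloneqq j\,(12\lambda)^{2^j}\sqrt{2\xi/w_0},\qquad\text{with $\xi$ chosen so that }\Delta_J=8^{-t(\ell+5)}/64.\tag{2}$$

Thus $\xi=w_0\lambda^{-O(t)}$. Each center $c$ carries spaces $E_j(c)$ of order $2^j$ for $0\le j\le J$, and $E_0(c)$ is always $\mathbb R^d$.

**Algorithm 1** Pipelined learner

1. Let $\mathcal C_0\leftarrow\{e_1\}$. In the frame $(e_1,1)$, build $E_1,\dots,E_J$ by $J$ successive merges.
2. Let $P$ be least with $r_P\le\epsilon$. For $p=1,\dots,P$, perform steps 3–5.
3. For each $c\in\mathcal C_{p-1}$, run $(2k)^{\ell+5}\ln(1/\delta)$ independent sequences of $\ell+5$ halvings, starting from $E_J(c)$ in the frame $(c,r_{p-1})$. Collect the final centers.
4. Prune the collection at radius $r_p/32$, obtaining $\mathcal C_p$.
5. For each $c'\in\mathcal C_p$, let $c$ be a nearest member of $\mathcal C_{p-1}$. For all $j<J$ in the same round, transport $E_j(c)$ to $(c',r_p)$ and merge it there, obtaining $E_{j+1}(c')$.
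6. Fit $H$ on $\mathcal C_P$ by Lemma 2.3(b).

Algorithm 2 is used when $L$ exceeds a large constant. It takes $\lambda$ to be the least power of two with $\lambda\ge L^{1/20}$, and sets

$$r_p\coloneqq\lambda^{-p},\quad\eta\coloneqq\lambda^{-2},\quad K\coloneqq e^{L^{1/4}},\quad n_0\coloneqq\min\{d,\lceil2K\eta^{-4}\rceil\},\quad T\coloneqq\lceil\eta^{-4}\ln K\rceil.$$

Its phase $p$ replaces a list of at most $k$ centers by another such list, in one of two ways.

- **Slow phase.** Do the following for $r=r_p,r_p/2,\dots,2r_{p+1}$. In each frame $(c,r)$, build $E_J$ by $J$ successive merges, with the value of $\xi$ that (2) assigns to $\ell=2$. Run $(2k)^4\ln(1/\delta)$ sequences of four halvings, and prune all resulting centers at radius $r/16$.
- **Fast phase**, for $p\ge2$. In each frame $(c,r_{p-2})$, estimate $\Sigma\coloneqq\int zz^\top d\mu$ with operator error $\eta^4w_0/2$. Let $\Pi$ project onto the top $n_0$ eigenvectors, and put $y(u)\coloneqq\Pi z(u)$. Estimate the $n_0^T\times n_0^T$ matrix $\int(yy^\top)^{\otimes T}d\mu$ with operator error $w_0/n_0^T$, add $(w_0/n_0^T)I$, and normalize to a state $\rho$. Decode $\rho$ independently $K^{O(1)}\ln(1/\delta)$ times and apply $B^{-1}$ to the outputs. Prune all resulting centers at radius $r_{p+1}/5$.

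**Algorithm 2** Learner for wide sums

1. Let $P$ be least with $r_P\le\epsilon/20$. A *schedule* marks at most $15L^{3/4}+2$ of the phases $0,\dots,P-1$ as slow, including the first two, and marks the rest as fast.
2. Run all schedules in parallel, each starting from the list $\{e_1\}$.
3. Prune the union of the final lists at radius $\epsilon/20$, and fit $H$.

## 4 WHY A ROUND CAN CROSS MANY SCALES

For an order-$n$ space $E$ in a frame with matrix $B$, let $\operatorname{err}(E,v)$ be the Euclidean distance from $(Bv)^{\otimes n}$ to $E$. Under the hypotheses of Lemma 2.1(c), transport multiplies it by at most $(4\lambda)^n$. The merge estimate follows the restricted-covariance argument of Anonymous (2026).

**Lemma 4.1** (One merge)**.** *Let $E'$ be the merge of an order-$n$ space $E$ in the frame $(c,r)$. Every heavy $v$ with $\operatorname{dist}(v,c)\le r$ satisfies*

$$\operatorname{err}(E',v)\le2^{1+n/2}\operatorname{err}(E,v)+e^n\sqrt{2\xi/w_0}.$$

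*Proof.* Since $\|(Bv)^{\otimes n}\|\le2^{n/2}$, the first term bounds the distance from $(Bv)^{\otimes2n}$ to $E\otimes E$. The matrix $\int yy^\top d\mu$ has rank at most $k$, so its compression to the discarded eigenvectors has norm at most $2\xi$. It dominates $w_0y(v)y(v)^\top$, whence $\|(I-VV^\top)y(v)\|^2\le2\xi/w_0$. By Lemma 2.1(b), replacing $z(v)^{\otimes2n}$ by $(Bv)^{\otimes2n}$ costs a factor at most $e^n$. □

Repeated halving plays the role of the small covers of Diakonikolas & Kane (2020).

**Lemma 4.2** (Refinement without queries)**.** *Let $E$ have order $t$ and dimension at most $k$ in the frame $(c,r)$. Suppose $\operatorname{dist}(v,c)\le r$ and $\operatorname{err}(E,v)\le8^{-ti}/64$. With probability at least $(2k)^{-i}$, a sequence of $i$ halvings ends at a center within $2^{-i}r$ of $v$.*

*Proof.* Let $x\coloneqq Bv/\|Bv\|$, and let $\psi$ be the normalized projection of $x^{\otimes t}$ onto $E$. Then $\langle\psi,x^{\otimes t}\rangle^2\ge1-64^{-2}$, and the normalized projector onto $E$ dominates $\psi\psi^\top/k$. Lemma 2.4 with $\zeta=1/64$ and $w=1/k$ gives $\operatorname{dist}(y,x)\le1/8$ with probability at least $1/(2k)$. The new center is then within $r/2$ of $v$ by Lemma 2.1(b). Transport preserves the dimension and multiplies the error by at most $8^t$. Induct on $i$. □

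**Proposition 4.3** (Pipelined merges)**.** *For every integer $R\ge1$, Algorithm 1 with a suitable $\lambda$ learns in $2R+J+1$ rounds, with time and cost $\mathrm{poly}(d,k)\,(1/\epsilon)^{O(1+(\log k)/R)}$. A variant learns in $R+1$ rounds, with time and cost $2^{O(d)}\mathrm{poly}(k)\,(1/\epsilon)^{O(1+d/R)}$.*

*Proof.* We prove two statements by induction on $p$.

1. If $p\ge1$, every heavy direction is within $r_p/4$ of $\mathcal C_p$.
2. If $c\in\mathcal C_p$ and a heavy $v$ is within $r_p$ of $c$, then $\operatorname{err}(E_j(c),v)\le\Delta_j$ for all $j\le J$.

For $n=2^j$, the definition of $\Delta_j$ gives

$$2^{1+n/2}(4\lambda)^n\Delta_j+e^n\sqrt{2\xi/w_0}\le(12\lambda)^n\Delta_j+(12\lambda)^{2n}\sqrt{2\xi/w_0}=\Delta_{j+1}.$$

With Lemma 4.1, this proves statement 2 for $p=0$, where no transport occurs.

Let $p\ge1$. Every heavy $v$ is within $r_{p-1}$ of $\mathcal C_{p-1}$, by statement 1 or because $r_0=1$. By Lemma 4.2 and (2), step 3 produces a center within $r_p/32$ of $v$, except with probability $\delta$. Pruning leaves one within $5r_p/32\le r_p/4$.

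Now let a heavy $v$ be within $r_p$ of $c'\in\mathcal C_p$, and let $c$ be chosen as in step 5. For $p\ge2$, some member of $\mathcal C_{p-1}$ is within $r_{p-1}/4+r_p$ of $c'$. Thus $\operatorname{dist}(v,c)\le r_{p-1}/4+2r_p\le r_{p-1}$. For $p=1$, the bound $\operatorname{dist}(v,c)\le r_0$ is automatic. The transported $E_j(c)$ therefore has error at most $(4\lambda)^n\Delta_j$. Lemma 4.1 and the display give statement 2.

Statement 1 at $p=P$ and Lemma 2.3(b) prove correctness. There are $J+2P+1$ rounds. The forms passed to Lemma 2.2 have degree at most $2t$, and all radii are at least $\epsilon/(32\lambda)$. Hence time and cost are $\mathrm{poly}(d,k,1/\epsilon,\lambda^{\log k})$. Choose $\ell\coloneqq2+\lfloor\log_2(1/\epsilon)/R\rfloor$, so that $P\le R$ and $\lambda\le4\epsilon^{-1/R}$.

For the variant, omit all spaces. In step 3, apply $B^{-1}$ to a $1/(128\lambda)$-net of the sphere. A grid gives such a net with $\lambda^{O(d)}$ points, and Lemma 2.1(b) gives the same radius $r_p/32$. □

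To analyze Algorithm 2, fix a heavy $v$ and put $m_p\coloneqq\mu\{u:\operatorname{dist}(u,v)\le r_p\}$ for all integers $p$. Call $p\ge2$ *calm* if $m_{p-13}\le Km_{p+2}$.

**Lemma 4.4** (One fast phase)**.** *Suppose $p$ is calm and the list has a center $c$ within $r_p$ of $v$. Unless a randomized step fails, the fast phase returns a center within $r_{p+1}$ of $v$. The phase takes three rounds and has time and cost $\mathrm{poly}(d,k,1/\epsilon)$.*

*Proof.* Put $r\coloneqq r_{p-2}$, and let $\mathcal S$ be the set of directions within $r_{p+2}=\eta^2r$ of $v$. Its weight is $m_{p+2}\ge w_0$. A direction farther than $r_{p-13}$ from $v$ is at least $\lambda^{11}r/2$ from $c$. It has $\|z\|^2\le2e^{-\lambda^{22}/8}\le w_0$, because $\lambda^{22}\ge L^{1.1}$. Consequently

$$\operatorname{tr}\Sigma\le m_{p-13}+w_0\le2Km_{p+2}.$$

All eigenvalues of $\Sigma$ after the first $n_0$ are thus at most $\eta^4m_{p+2}$. Every unit $g\in\ker\Pi$ therefore has $g^\top\Sigma g\le2\eta^4m_{p+2}$.

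Choose signs so that $\|Bu-Bv\|\le\sqrt2\eta^2$ on $\mathcal S$. For $g$ as above, averaging and Lemma 2.1(b) give some $u\in\mathcal S$ with $|g^\top Bu|\le3\eta^2$. Hence $|g^\top Bu|\le6\eta^2$ on all of $\mathcal S$, and so $\|(I-\Pi)Bu\|\le6\eta^2$ there. Also $\operatorname{dist}(u,c)\le2\eta r$ on $\mathcal S$. Lemma 2.1 now gives

$$\|y(u)\|^2\ge1-44\eta^4,\qquad\operatorname{dist}(y(u),Bv)\le8\eta^2\qquad(u\in\mathcal S).$$

Before normalization, $\rho$ dominates $\int(yy^\top)^{\otimes T}d\mu$ and has trace at most $\operatorname{tr}\Sigma+2w_0\le4Km_{p+2}$. The contribution of $\mathcal S$ to the integral has trace at least $m_{p+2}(1-44\eta^4)^T\ge m_{p+2}K^{-O(1)}$. Let $\rho'$ be that contribution, normalized. Lemma 2.4 applies with $w=K^{-O(1)}$ and $\zeta=8\eta^2$. With probability $K^{-O(1)}$, one decoding lands within $O(\eta^2)$ of $Bv$. Its preimage is within $O(\eta^2r)=O(r_{p+1}/\lambda)\le r_{p+1}/5$ of $v$, and pruning completes the phase.

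Finally, $T=O(L^{0.65})$ and $\ln n_0=O(L^{0.25})$. Both $n_0^T$ and $2^{2T}$ are therefore $e^{O(L^{0.9})}\le\mathrm{poly}(k/\epsilon)$. □

**Proposition 4.5** (Wide sums)**.** *Algorithm 2 learns in $O(L/\log L)$ rounds, with time and cost $\mathrm{poly}(d,k,1/\epsilon)$.*

*Proof.* Fix a heavy $v$. In a slow phase, the merges give error at most $\Delta_J$, as in the case $p=0$ of Proposition 4.3. By Lemmas 4.2 and 2.3(a), each iteration turns a center within $r$ of $v$ into one within $5r/16\le r/2$. A slow phase thus passes from $r_p$ to $r_{p+1}$ for every $p$, in $(J+1)\log_2\lambda=O(\log^2L)$ rounds.

The sequence $m_p$ is nonincreasing and lies in $[w_0,1]$, so $\sum_p\ln(m_{p-13}/m_{p+2})\le15L$. At most $15L^{3/4}$ indices $p\ge2$ fail to be calm. Some schedule is therefore fast only at calm indices, and it ends within $\epsilon/20$ of $v$. This holds for every heavy $v$, so Lemma 2.3 proves correctness.

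There are at most $2^P=O(1/\epsilon)$ schedules. Each uses $3P+O(L^{3/4}\log^2L)=O(L/\log L)$ rounds. □

## 5 WHY A MASK COSTS A ROUND

Fix an integer $m\ge2$. For a finitely supported signed measure $\nu$ on $\mathbb R^m$, define

$$F_\nu(x_0,x')\coloneqq\frac12\int\mathrm{ReLU}(x_0+a^\top x')\,d\nu(a).$$

If $\nu$ is a probability measure on the unit ball, this is a positive ReLU sum of total weight at most one. We first construct a mask, a positive measure whose reweightings imitate any small displacement of the origin.

**Lemma 5.1** (Positive mask)**.** *Put $\Gamma\coloneqq128m^4$. There is a probability measure $\pi$ on the unit ball of $\mathbb R^m$, with at most $16^m$ atoms, with the following property. For every $\|a\|\le1/\Gamma$, some signed measure $S_a$ satisfies $|S_a|\le\Gamma\|a\|\,\pi$ and*

$$\int p\,dS_a=p(a)-p(0)\qquad\text{for all polynomials $p$ of degree at most $m$.}$$

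*Proof.* The zeros of $\mathrm{He}_j$ lie in $[-2\sqrt m,2\sqrt m]$ for $j\le m+1$. The product Gauss–Hermite rule with $m+1$ nodes per coordinate thus lies in the ball of radius $2m$, and it matches Gaussian moments through degree $2m$. Carathéodory's theorem gives a random vector $Z$ with both properties and at most $\binom{3m}m\le8^m$ values.

For $y\ne0$, put $f_y(z)\coloneqq\sum_{j=1}^m\|y\|^j\,\mathrm{He}_j(z^\top y/\|y\|)/j!$, and put $f_0\coloneqq0$. For $\deg p\le m$,

$$\mathbb E\,p(y+Z)-\mathbb E\,p(Z)=\mathbb E[p(Z)f_y(Z)].$$

For a Gaussian vector this is the Hermite expansion of the likelihood ratio of a shift. It transfers to $Z$ because both sides have degree at most $2m$. On the support of $Z$, the location of the zeros gives $|\mathrm{He}_j|\le(4m)^j$. Hence $|f_y(Z)|\le e^{4m\|y\|}-1\le8m\|y\|$ when $4m\|y\|\le1$.

Let $I\coloneqq[1/(4m^2),1]$. For a univariate $q$ of degree at most $m$, Markov's polynomial inequality bounds $|q'|$ on $[0,1]$ by $2m^2\max_{[0,1]}|q|$. It follows that $|q(0)|\le2\max_I|q|$. By duality and Carathéodory's theorem, there are $m+2$ points $\theta_l\in I$ and numbers $\beta_l$ with $\sum_l|\beta_l|\le2$ such that $q(0)=\sum_l\beta_lq(\theta_l)$ for all such $q$.

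Apply this to $q(\theta)\coloneqq\mathbb E\,p(a+\theta Z/(2m))-\mathbb E\,p(\theta Z/(2m))$. We obtain

$$p(a)-p(0)=\sum_l\beta_l\,\mathbb E\Big[p\Big(\frac{\theta_lZ}{2m}\Big)f_{2ma/\theta_l}(Z)\Big],$$

and the right side defines $S_a$. Let $\pi$ be the law of $\theta_lZ/(2m)$, with $l$ drawn independently with probability proportional to $|\beta_l|$. It has at most $(m+2)8^m\le16^m$ atoms. Since $\|2ma/\theta_l\|\le8m^3\|a\|$, we have $|S_a|\le2\cdot64m^4\|a\|\,\pi$. □

**Lemma 5.2** (Masked changes are local)**.** *Let $D,D'$ be signed measures of total variation at most two in the ball of radius $1/100$ about the origin, and let $a$ lie in that ball. Suppose $D$ is supported within $r$ of $a$ and annihilates polynomials of degree at most $m$. Suppose $D'$ is supported at distance at least $\Delta\ge8r$ from $a$. Then $|\mathbb E[F_DF_{D'}]|\le(4r/\Delta)^m$.*

*Proof.* For vectors with $u^\top u'>0$ and $S\coloneqq\|u\wedge u'\|^2$, the arc-cosine formula (Cho & Saul, 2009) reads

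$$\mathbb E[\mathrm{ReLU}(u^\top X)\,\mathrm{ReLU}(u'^\top X)]=\frac1{2\pi}\left(\sqrt S+\Big(\pi-\arctan\frac{\sqrt S}{u^\top u'}\Big)u^\top u'\right).\tag{3}$$

Fix $a'$ in the support of $D'$ and a unit $g\in\mathbb R^m$. Take $u=(1,a+\zeta g)$ and $u'=(1,a')$. Then $u\wedge u'=A_0+\zeta A_1$, where $\Delta\le\|A_0\|\le0.021$ and $\|A_1\|\le1.01$.

Extend the quadratic polynomial $S(\zeta)$ to complex $|\zeta|\le\Delta/4$. On this disk $|S(\zeta)/S(0)-1|<0.6$, so $\sqrt S$ is analytic and $|\sqrt S|<0.03$. Also $|u^\top u'-1|<0.001$. The right side of (3) is therefore analytic on the disk and bounded by one.

By Cauchy's estimates, its Taylor remainder after degree $m$ is at most $\sum_{j>m}(4r/\Delta)^j\le(4r/\Delta)^m$ for $|\zeta|\le r$. This holds for every $g$, so it bounds the multivariate Taylor remainder at $a$ on the support of $D$. The Taylor polynomial integrates to zero against $D$. Integrating the remainder against $D\otimes D'/4$ proves the claim. □

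**Proposition 5.3** (Rounds versus cost)**.** *There is a universal $c_0>0$ with the following property. Let $m\ge2$, $R\ge1$, $d\ge m+1$, $k\ge(R+3)16^m$, and $\epsilon\le(c_0/(Rm^4))^{13R}$. Every $R$-round learner has*

$$Q/\tau\ge(1/\epsilon)^{m/(52R)}.$$

*Proof.* Put $\omega\coloneqq\epsilon^{1/(13R)}$, $N\coloneqq R+1$, $\alpha\coloneqq1/(8(N+1))$, and $r_i\coloneqq\omega^{3i+1}$. For small $c_0$ we have $2\omega\Gamma\le\alpha$.

*The random target.* Let $a_0\coloneqq0$. For $i<N$, draw $a_{i+1}$ uniformly from the ball of radius $\omega r_i$ about $a_i$. The balls of radius $r_i$ about $a_i$ are nested. Let $\pi_i$ be the image of the mask under $x\mapsto a_i+r_ix$, and put

$$W_i\coloneqq1-(i+1)\alpha,\qquad\nu_i\coloneqq W_i\delta_{a_i}+\alpha\pi_i\qquad(0\le i\le N).$$

The measure $\nu_{i+1}$ has mass $W_i$ and lies within $2\omega r_i$ of $a_i$. Rescale Lemma 5.1 and integrate it against $\nu_{i+1}$. This gives a signed measure $S_i$, determined by $a_i,a_{i+1}$, such that $|S_i|\le2\omega\Gamma\pi_i\le\alpha\pi_i$ and $\nu_{i+1}-W_i\delta_{a_i}-S_i$ annihilates polynomials of degree at most $m$. Define

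$$\mu_j\coloneqq\nu_j+\sum_{i<j}(\alpha\pi_i-S_i).$$

Each $\mu_j$ is a probability measure determined by $a_0,\dots,a_j$, and $\mu_{i+1}-\mu_i=\nu_{i+1}-W_i\delta_{a_i}-S_i$. Consequently $D_j\coloneqq\mu_N-\mu_j$ has total variation at most two, lies within $r_j$ of $a_j$, and annihilates polynomials of degree at most $m$.

The target is $F_{\mu_N}$, with any extra coordinates ignored. It has at most $(N+1)16^m+1\le k$ units, and $\mu_N$ gives mass at least $7/8$ to $a_N$.

*One scale per round.* Fix the learner's coins. We may assume that it respects its budgets on every sequence of answers. In the *ideal run*, a query $\phi$ in round $j$ is answered by $\mathbb E[F_{\mu_j}\phi]$. The queries of round $j$ then depend only on $a_0,\dots,a_{j-1}$.

Condition on these points, and let $(a_j',D_j')$ be an independent copy of $(a_j,D_j)$. Put $\Delta\coloneqq\omega^2r_{j-1}=r_j/\omega$. The event $\|a_j-a_j'\|\le2\Delta$ has probability at most $(2\omega)^m$. Outside it, Lemma 5.2 bounds the correlation of $F_{D_j}$ and $F_{D_j'}$ by $(4\omega)^m$. Both functions always have norm at most one. Writing $\langle\cdot,\cdot\rangle$ for the $L_2$ inner product, we get

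$$\mathbb E|\langle F_{D_j},F_{D_j'}\rangle|\le2(4\omega)^m.$$

For a query $\phi$ of round $j$, let $\chi$ be the sign of $\langle\phi,F_{D_j}\rangle$. Then

$$\mathbb E|\langle\phi,F_{D_j}\rangle|=\langle\phi,\mathbb E[\chi F_{D_j}]\rangle\le\|\phi\|_{L_2}\big(\mathbb E|\langle F_{D_j},F_{D_j'}\rangle|\big)^{1/2}\le\sqrt2(4\omega)^{m/2}\|\phi\|_{L_2}.$$

By Markov's inequality and a union bound, all ideal answers are valid for the target except with probability $\sqrt2(4\omega)^{m/2}Q/\tau$. Let the oracle give the ideal answer when it is valid and the exact answer otherwise.

*The last step is unseen.* The ideal output $H$ depends only on $a_0,\dots,a_R$. Condition on these points. Consider two values $a_N,a_N'$ at distance at least $\Delta'\coloneqq\omega r_R/4$, with measures $\mu_N,\mu_N'$. Write $v_a\coloneqq(1,a)/\|(1,a)\|$ and $v\coloneqq v_{a_N}$, and let $s$ be the least even integer above $16/\Delta'^2$. By (1),

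$$\mathbb E[F_\nu(X)h_s(v^\top X)]=\frac{\gamma_s}4\int\|(1,a)\|\,(v_a^\top v)^s\,d\nu(a).$$

The integral is at least $7/8$ for $\nu=\mu_N$. Since $\operatorname{dist}(v,v_{a_N'})\ge\Delta'/2$, it is at most $1.01(1/8+e^{-2})\le3/8$ for $\nu=\mu_N'$. The distance between the two targets is therefore at least

$$|\gamma_s|/8=\Omega\big(\omega^{5(3R+2)/2}\big)=\Omega(\omega^{12.5R}).$$

For small $c_0$ this exceeds $2\omega^{13R}=2\epsilon$. The values of $a_N$ for which $H$ succeeds thus lie in a ball of radius $\Delta'$, which has probability at most $4^{-m}\le1/16$.

Averaging over the coins gives $2/3\le1/16+\sqrt2(4\omega)^{m/2}Q/\tau$. Since $\omega\le1/256$, this implies $Q/\tau\ge\omega^{-m/4}$. □

## 6 ROUND AND RESOURCE BOUNDS

The preceding bounds meet at

$$M\coloneqq\min\left\{d,\ \ln k,\ \frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\right\}.$$

**Theorem 6.1** (Round complexity, formal version of Theorem 1.1)**.** *Let $d,k\ge2$ and $0<\epsilon\le1/16$. All implied constants below are universal.*

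*(a) A learner with time and cost $\mathrm{poly}(d,k,1/\epsilon)$ uses $O(\min\{d,\log k,L/\log L\})$ rounds, where $L=\ln(8k/\epsilon)$. With probability at least $9/10$ it returns a positive sum of at most $2k$ ReLUs with error at most $\epsilon$. For $k\le1/\epsilon$, the number of rounds is $O(M)$.*

*(b) For every $A\ge1$, every learner of cost at most $(1/\epsilon)^A$ uses $\Omega(M/A)$ rounds.*

*(c) There is a constant $C$ such that the following holds when $k\ge C$, $d\ge\ln k$, and $C\ln\ln k\le R\le\ln k$. Some $R$-round learner has time and cost $\mathrm{poly}(d,k)(1/\epsilon)^{O((\log k)/R)}$. If $\epsilon\le(\ln k)^{-CR}$, every $R$-round learner has cost $(1/\epsilon)^{\Omega((\log k)/R)}$.*

*Proof.* (a) Proposition 4.3 with $R=\lceil\ln k\rceil$ gives $O(\log k)$ rounds. This also covers bounded $L$. If $d\le\ln k$, its variant with $R=d$ has polynomial cost. For large $L$, Proposition 4.5 gives $O(L/\log L)$ rounds.

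(b) One round is always needed, since the zero function and a unit ReLU are more than $2\epsilon$ apart. We may therefore assume that $M/A$ exceeds a large constant. Put $m\coloneqq\lfloor M/8\rfloor$, and suppose $1\le R\le c_1m/A$ for a small constant $c_1$. Then $d\ge m+1$ and $k\ge e^{8m}\ge(R+3)16^m$. Since $m\ln m\le\ln(1/\epsilon)$, we also have

$$13R\ln(Rm^4/c_0)=O(c_1m\ln m)\le\ln(1/\epsilon).$$

Proposition 5.3 gives cost at least $(1/\epsilon)^{A/(52c_1)}$, which exceeds $(1/\epsilon)^A$.

(c) For large $C$, Proposition 4.3 with parameter $\lfloor R/4\rfloor$ uses at most $R$ rounds. For the lower bound, apply Proposition 5.3 with $m=\lfloor(\ln k)/8\rfloor$. □

In a *one-bit protocol*, each user holds one independent example $(X,Y)$. In each round a server sends randomized predicates to new users, and each of them returns one bit. The protocol must reach error $\epsilon$ with probability at least $3/4$ whenever $X$ is standard Gaussian, $\mathbb E[Y\mid X]=F(X)$, and $|Y|\le\|X\|$. The reductions below follow Ben-David & Dichterman (1998) and Bshouty & Feldman (2002).

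**Corollary 6.2** (Distributed regression)**.** *Let $3\le d\le1/\epsilon$ and $2\le k\le1/\epsilon$. Some one-bit protocol with $\mathrm{poly}(1/\epsilon)$ users takes $O(M)$ rounds. For $A\ge1$, every protocol with at most $(1/\epsilon)^A$ users takes $\Omega(M/A)$ rounds.*

*Proof.* On its success event, our learner asks queries of norm at most two and needs only inverse-polynomial additive accuracy. Clipping $Y\phi(X)$ to $[-\Lambda,\Lambda]$ changes its mean by at most $\Lambda^{-1/3}(\|Y\|_{L_4}\|\phi\|_{L_2})^{4/3}$, by Hölder's inequality. A user can round the clipped value to $\pm\Lambda$ without bias. A polynomial $\Lambda$ and polynomially many users per query therefore simulate the learner in the same number of rounds.

For the lower bound, let $Y=\|X\|$ with probability $F(X)/\|X\|$, and let $Y=0$ otherwise. A predicate with acceptance probability $\Phi(x,y)$ has

$$\mathbb E\,\Phi(X,Y)=\mathbb E\,\Phi(X,0)+\mathbb E[F\phi],\qquad\phi(x)\coloneqq\frac{\Phi(x,\|x\|)-\Phi(x,0)}{\|x\|}.$$

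Here $\|\phi\|_{L_2}^2\le\mathbb E\|X\|^{-2}=1/(d-2)\le1$, and the first term does not depend on $F$. For a protocol with $n$ users, one query of tolerance $1/(100n)$ per user thus simulates the transcript within total variation $1/100$. This gives a learner of cost $100n^2$ with the same number of rounds, and Theorem 6.1(b) applies. □

## AI USE STATEMENT

An AI system formulated the question, developed the proofs, and wrote this manuscript. The arguments have not been formally verified or tested numerically.
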